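# Navigating a Robot into Targets Smaller Than Its Localization Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how small a targeted set can be if a linear robot, monitored by a distributed sensor network (DSN), must surely stay in it for $T$ consecutive instants. The process and measurement uncertainties have bounds $q_w\le q_v$, the initial uncertainty has radius at least $q_v$, and the input is unconstrained. The robot is stabilizable, can nominally hold the target, and is detectable both from the sensors and from the targeted output. Suppose its spectral radius is one, and fix $T$ no smaller than the number of distinct eigenvalues on the unit circle. A controller that must identify when the robot is in the set needs a radius of order $q_v$. We prove that accomplishing the task needs only a radius of order $q_v^{1-1/\kappa}q_w^{1/\kappa}$. Here $\kappa=\max_k km_k$, and $m_1\ge m_2\ge\cdots$ are the sizes of the Jordan blocks on the unit circle. A distributed architecture attains this order, and no controller improves it. For shorter dwell times, arithmetic can matter. For a harmonic oscillator with a position target, $T=1$, and rotation angle $\theta$ per sample, we find the smallest radius up to the square root of a logarithm. The exponent of $q_w$ is $1$ if $\theta/\pi$ is rational and $2/3$ for almost every $\theta$.

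**Index Terms.** Navigation, distributed estimation, bounded uncertainty, fundamental limits, Diophantine approximation.

## I. Introduction

Delivery, inspection, and patrol require a robot to enter an area and remain there for some time. When the state is known only through noisy sensors, the size of the smallest such area is a basic measure of a navigation system.

He, Hashemi, and Johansson [1] study these tasks for a linear robot with bounded uncertainties. They combine a distributed estimator, a tracking controller, and an event-triggered condition certifying that the robot is in the targeted set. Their Theorem 2 gives a sufficient radius, with no converse. Reserving a margin for the worst estimation error is also standard in output-feedback predictive control [2] and in observer-based temporal logic control [3], where an "eventually" requirement is assigned to a preselected instant. However, the task in [1] asks only that the robot has been in the set. It does not ask the robot to know when.

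Search theory exploits this distinction. Bretl and Hutchinson [4] guarantee coverage of a point by a planar robot with bounded position and velocity errors. Kupavskii, Pach, and Tardos [5] determine how dense a sequence of guesses must be to come close to every Lipschitz curve in $\mathbb R^d$. Their arguments essentially settle our problem for $A=I$, and we do not claim that case. A discrete counterpart is the hunters and rabbit game [6]. These works prescribe the speed of the unknown point. Under feedback, that speed depends on the dynamics and the estimator, differs between modes, and may be visible only in a rotating direction. Jordan structure also appears in almost sure reachability under random noise [7], which is a qualitative question. We know of no earlier sharp worst-case radius for general linear dynamics.

### Contributions

We ask for the smallest targeted set in which a task of [1] can be accomplished for sure. Under Assumptions 1–4 below, we obtain three results.

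1. We find this radius up to constant factors, over all causal controllers, whenever the dwell time is at least the number of distinct unit-circle eigenvalues (Theorem 1). For robots built from integrator chains, this covers every dwell time.
2. We attain it with the estimator and feedback law of [1], by changing the parameters, the reference, and the switching rule. At spectral radius one, the running time is optimal up to a logarithmic factor (Theorem 2).
3. We show that the dwell-time condition cannot be dropped. For an oscillator with a single-instant position task, the radius is governed by rational approximations of the frequency (Theorem 3).

Section II states the problem, Section III gives the design, and Section IV analyzes it. Examples and conclusions are in Sections V and VI. The longer proofs are in the Appendix.

**Notations.** $\|\cdot\|$ is the Euclidean or induced norm, and $\rho(A)$ is the spectral radius. A superscript $+$ denotes the value at time $t+1$. A *constant* depends only on $A,B,K,D,W$ and the $C_i$ introduced below. The symbols $\lesssim$, $\gtrsim$, $\asymp$, and $O(\cdot)$ hide positive constants.

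## II. Problem Formulation

### A. Motivating example

The indoor robot of [1] is a planar double integrator with position sensors. A sensor bias of size $q_v$ cannot be detected, so the robot cannot certify its position more accurately than that.

It can instead scan a square of side comparable to $q_v$, in rows a distance $R$ apart, pausing for $T$ instants at each stop. A row takes about $Tq_v/R$ steps. If the localization error drifts by $\omega q_v$ per step, the target should be unable to slip between rows when $R^2\gg T\omega q_v^2$. This heuristic calls for an estimator whose error changes slowly. We will see that $\omega=\sqrt{q_w/q_v}$ is attainable and gives the optimal radius.

### B. Model of the controlled robot

Consider
$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad t=0,1,\dots,$$
where $x(t)\in\mathbb R^n$, the input is unconstrained, and $w$ is any sequence with $\|w(t)\|\le q_w$.

**Definition 1.** A *dwell interval* is a set of $T\ge1$ consecutive instants at which $\|Dx(t)-c\|\le R$. The task is accomplished once a dwell interval has occurred.

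This is the task of [1], with $T$ counting instants as in Remark 1 there.

**Assumption 1.** There is a gain $K$ such that $F=A+BK$ is Schur stable.

**Assumption 2.** $D\ne0$, the pair $(A,D)$ is detectable, and some uncertainty-free trajectory $r^0$ of the robot satisfies $Dr^0(t)=c$ for all $t$.

### C. Model of the sensor network

The active sensors measure $y_i(t)=C_ix(t)+v_i(t)$, $i=1,\dots,N$, where $v_i$ is any sequence with $\|v_i(t)\|\le q_v$. Let $C$ stack the $C_i$.

**Assumption 3.** The communication graph is undirected and connected, and $(A,C)$ is detectable.

Let $\mathcal L$ be the Laplacian. Fix $W=I-\alpha\mathcal L$ with $\alpha>0$ small enough that $\sigma:=\|W-\mathbf 1\mathbf 1^{\sf T}/N\|<1$.

**Assumption 4.** The initial state is any point with $\|x(0)-r^0(0)\|\le q_x$, and $0<q_w\le q_v\le q_x$.

Subtracting $r^0$ and its input and then rescaling, we henceforth take
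$$r^0=0,\qquad c=0,\qquad q_v=1,\qquad q_w=\varepsilon\in(0,1].$$
Thus radii are measured in units of $q_v$.

### D. Problem of interest

A *controller* is any deterministic causal map from the measurements of all sensors to the input. It *achieves* $R$ if the task is accomplished for all admissible $x(0),w,v$. Its *running time* is the worst-case number of instants until accomplishment. Let $R^*$ be the infimum of the achievable radii. We address three questions.

1. How does $R^*$ depend on $\varepsilon$ and $T$? (Theorem 1)
2. How long does a task with a small radius take? (Theorem 2)
3. What changes if the dwell interval is too short to reveal every persistent mode? (Theorem 3)

## III. Sweeping Architecture

### A. Integrated estimation and control

Let $r^+=Ar+Bu_r$ be a reference stored at the sensors, with $r(0)=\hat x_i(0)=0$. The robot listens to one sensor $s$. The architecture of [1], with $L$ consensus rounds per step, is
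$$
\begin{aligned}
\hat u_i&=K(\hat x_i-r)+u_r,\qquad u=\hat u_s,\\
\hat x_i^+&=\sum_j[W^L]_{ij}\big(A\hat x_j+B\hat u_j+G_j(y_j-C_j\hat x_j)\big).
\end{aligned}\tag{1}
$$
Let $\bar x$ be the average estimate. Put $e=\bar x-x$, $\delta_i=\hat x_i-\bar x$, and $G=[G_1,\dots,G_N]/N$. Let $\iota$ stack the innovations $v_i-C_i(e+\delta_i)$. Averaging (1) gives
$$
\begin{aligned}
(\bar x-r)^+&=F(\bar x-r)+G\iota,\\
e^+&=Ae+G\iota-BK\delta_s-w,\\
\delta_i^+&=\sum_j\big([W^L]_{ij}-1/N\big)(F\delta_j+G_j\iota_j).
\end{aligned}\tag{2}
$$
Fix $G$ with $A-GC$ Schur stable. As $L\to\infty$, the state matrix of $(e,\delta)$ tends to a block triangular matrix with diagonal blocks $A-GC$ and $0$. A large constant $L$ and $r=0$ therefore give $\|x(t)\|\lesssim1$ eventually. This recovers the guarantee of [1]:
$$R^*\lesssim1.\tag{3}$$

### B. A distributed estimator with slowly varying error

Suppose $\rho(A)=1$. List the complex Jordan blocks on the unit circle as $b=1,\dots,g$, with eigenvalues $\lambda_b$ and sizes $m_1\ge\dots\ge m_g$. Conjugate blocks are counted separately. Let $\nu$ be the number of distinct $\lambda_b$.

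Choose chains
$$Af_{b,j}=\lambda_b(f_{b,j}+f_{b,j-1}),\qquad 1\le j\le m_b,\qquad f_{b,0}=0,$$
which are real for real eigenvalues and come in conjugate pairs otherwise. Write $e=e_{\rm st}+\sum e_{b,j}f_{b,j}$, with $e_{\rm st}$ in the stable subspace.

The space $E=\mathbb R^n\cap\operatorname{span}\{f_{b,1}\}$ has dimension $g$, and $\|A^t\xi\|\asymp\|\xi\|$ on it. We identify $E$ with $\mathbb R^g$ through the coefficients of the $f_{b,1}$. For a conjugate pair, the two coordinates are the real and imaginary parts.

By detectability, $C$ is injective on each unit-circle eigenspace. Hence there are row vectors $H_b$, with the same conjugation symmetry, such that $H_bCf_{b,1}=1$ and $H_bCf_{b',1}=0$ for all $b'\ne b$ with $\lambda_{b'}=\lambda_b$.

Choose rates $\omega_1\ge\dots\ge\omega_g>0$, equal on conjugate blocks, and an integer $L$ such that
$$\bar\varepsilon:=\min_b\omega_b^{m_b}\ge\varepsilon,\qquad \sigma^L\le\bar\varepsilon^{\,3}.\tag{4}$$
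Thus $L=O(\log(2/\varepsilon))$ suffices. Use the real gain
$$G=\sum_{b=1}^g\sum_{j=1}^{m_b}\lambda_b\binom{m_b}{j}\omega_b^j\,f_{b,j}H_b.\tag{5}$$
Within one block, this is the familiar scaling of differentiating observers [8].

**Lemma 1.** There are constants $\omega_*\in(0,1/2]$ and $\Gamma$ with the following property. If (4)–(5) hold and $\omega_1\le\omega_*$, there is a time $t_0\lesssim\omega_g^{-1}\log(q_x/\omega_g)$ such that, for every reference and all admissible uncertainties, some sequence $a(t)\in E$ satisfies
$$x(t)=r(t)-A^ta(t)+O(\omega_1),$$
$$|a_b(t)|\le\Gamma,\qquad |a_b(t+1)-a_b(t)|\lesssim\omega_b$$
for all $b$ and all $t\ge t_0$.

*Proof.* See Appendix A. ∎

### C. Sweeping reference

Let $M\ge2$ be an integer. For $0\le j<M^g$, write $j=\sum_bj_bM^{b-1}$ in base $M$ and define $p(j)\in[-1,1]^g$ by
$$p_b(j)=-1+\frac{2j_b}{M-1}.$$
The next lemma is a version of the lexicographic sweep in [5, Claim 3.1] that allows a different speed in each coordinate.

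**Lemma 2.** Let $\Gamma,\eta>0$ and $a(j)\in[-\Gamma,\Gamma]^g$. Suppose $|a_b(j)-a_b(j')|\le\eta$ whenever $|j-j'|\le M^{b-1}$. Then some $j$ satisfies
$$|a_b(j)-\Gamma p_b(j)|\le2\eta+2\Gamma/M\quad\text{for all }b.$$

*Proof.* Choose the digits from the highest down. With $j_g,\dots,j_{b+1}$ fixed and the lower digits zero, let $j_b$ run from $0$ to $M-1$. The difference $a_b-\Gamma p_b$ starts nonnegative, ends nonpositive, and has increments of modulus at most $\eta+4\Gamma/M$. For some $j_b$, its modulus is therefore at most $\eta/2+2\Gamma/M$. The later choice of the lower digits leaves $p_b$ unchanged and changes $a_b$ by at most $\eta$. ∎

The reachable subspace of $(A,B)$ contains $E$, because $A$ is Schur stable on the quotient by that subspace. This makes the following design feasible.

**Algorithm 1** (sweeping controller with resolution $M$).

1. Set $k(b)=\max\{k:m_k=m_b\}$ and $\omega_b=T^{-1}M^{-k(b)}$. Run (1) with (4)–(5).
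2. Keep $r=0$ until time $t_0$.
3. For $j=0,\dots,M^g-1$, let $t_j=t_0+j(n+T)$. Steer the reference in $n$ steps to $r(t_j+n)=A^{t_j+n}\Gamma p(j)$, and then set $u_r=0$ for $T$ steps.
4. Declare the task accomplished at time $t_0+(n+T)M^g$.

**Remark 1.** The reference and the switching time are computed offline. Since the algorithm needs only some bound $q_x$, it can be restarted for each task in a sequence, with a different DSN each time.

## IV. Performance Analysis

### A. Deviations hidden from the sensors

Our converse results start from the indistinguishability argument of set-membership estimation [9]. Let $c_0=1/\max\{1,\|C_1\|,\dots,\|C_N\|\}$. Call a sequence $z$ *hidden* if
$$\|z(t)\|\le c_0,\qquad\|z(t+1)-Az(t)\|\le\varepsilon\qquad(t\ge0).$$
Given a controller, let $x^\circ$ be its trajectory for $x(0)=0$ and $w=v=0$.

**Lemma 3.** For each hidden $z$, the sequence $x^\circ+z$ is an admissible closed-loop trajectory with the same measurements as $x^\circ$. If, on each finite horizon, some such trajectory has no dwell interval for radius $R$, then the controller achieves no radius below $R$.

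*Proof.* Take $x(0)=z(0)$, $w=z^+-Az$, and $v_i=-C_iz$. By induction, the measurements and inputs are those of $x^\circ$.

For the second claim, hidden sequences form a compact set under pointwise convergence. Take a limit point as the horizon grows. Its trajectory has $\|Dx\|\ge R$ somewhere in every interval of $T$ instants. ∎

**Lemma 4.** If $\rho(A)=1$, then $\max_{0\le i<\nu}\|DA^{t+i}\xi\|\gtrsim\|\xi\|$ for all $\xi\in E$ and $t\ge0$.

*Proof.* Split $\xi=\sum_\lambda\xi_\lambda$ by eigenvalue. If $DA^i\xi=0$ for $0\le i<\nu$, invertibility of the Vandermonde matrix gives $D\xi_\lambda=0$. Detectability then gives $\xi_\lambda=0$. Equivalence of norms proves the claim for $t=0$. Apply that case to $A^t\xi$. ∎

**Corollary 1.** Let $\rho(A)=1$ and $T\ge\nu$. A controller that must at some time correctly name a dwell interval needs $R\gtrsim1$, however small $\varepsilon$ is.

*Proof.* For $\xi\in E$ of small constant norm, both $\pm A^t\xi$ are hidden. The controller names the same interval for both, so $\|DA^t\xi\|\le R$ on it. Apply Lemma 4. ∎

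Thus sharper error bounds in a certifying trigger cannot improve the order in (3).

### B. Smallest radius and running time

For $\rho(A)=1$, define
$$\Phi=\min\Big\{1,\ \max_{1\le k\le g}\big(T\varepsilon^{1/m_k}\big)^{1/k}\Big\}.$$

**Theorem 1.** Under Assumptions 1–4,
$$
R^*\asymp\begin{cases}
\varepsilon,&\rho(A)<1,\\
\Phi,&\rho(A)=1\text{ and }T\ge\nu,\\
1,&\rho(A)>1.
\end{cases}
$$
In each case, architecture (1) attains this order.

**Theorem 2.** Under Assumptions 1–4, let $\rho(A)=1$ and $T\ge\nu$. There is a constant $c_*$ such that, for $c_*\Phi\le R\le1$, Algorithm 1 with a suitable $M$ achieves $R$ in time
$$O\big(TR^{-g}\log(2Tq_x/R)\big).$$
Every controller that achieves $R$ has running time $\gtrsim TR^{-g}$.

*Proofs.* See Appendix B. ∎

For $\rho(A)=1$ and fixed $T\ge\nu$, the smallest radius in the original units is therefore of order
$$q_v^{1-1/\kappa}q_w^{1/\kappa},\qquad \kappa=\max_k km_k.$$
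The integer $\kappa$ is the area of the largest rectangle in the Young diagram with rows $m_1,\dots,m_g$. The choice of DSN affects only the constants.

### C. Short dwell times

Consider the simplest system with $T<\nu$:
$$A=\begin{pmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{pmatrix},\quad D=(1,0),\quad T=1,\quad 0<\theta<\pi.\tag{6}$$
Each instant now tests a strip of possible error amplitudes, and the dynamics prescribe the direction of that strip. Define
$$\Psi=\min_{h=1,2,\dots}\Big\{h\varepsilon+\sqrt{\varepsilon|\sin h\theta|}\Big\}\in[\varepsilon,2\sqrt\varepsilon\,].$$

**Theorem 3.** For system (6), under Assumptions 1–4,
$$\frac{\Psi}{\sqrt{\log(2\Psi/\varepsilon)}}\lesssim R^*\lesssim\Psi.$$
Architecture (1) attains the upper bound.

*Proof.* See Appendix C. ∎

The irrationality exponent of an irrational number $\vartheta$ is the supremum $\mu$ of those $\mu'$ for which $|\vartheta-p/h|<h^{-\mu'}$ has infinitely many rational solutions. It equals $2$ for almost every $\vartheta$ [10].

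**Corollary 2.** In Theorem 3, $R^*\asymp\varepsilon$ if $\theta/\pi$ is rational. If $\theta/\pi$ is irrational with exponent $\mu\in[2,\infty]$, then
$$\liminf_{\varepsilon\to0}\frac{\log R^*}{\log\varepsilon}=\frac23,\qquad
\limsup_{\varepsilon\to0}\frac{\log R^*}{\log\varepsilon}=1-\frac1{\mu+1}.$$
In particular, $R^*=\varepsilon^{2/3+o(1)}$ for almost every $\theta$.

*Proof.* In the rational case, a fixed $h$ has $\sin h\theta=0$, so $\Psi\asymp\varepsilon$. Otherwise, Theorem 3 lets us replace $R^*$ by $\Psi$ in both limits.

Dirichlet's theorem gives $h\le Q=\lceil\varepsilon^{-1/3}\rceil$ with $|\sin h\theta|\le\pi/Q$. Hence $\Psi\lesssim\varepsilon^{2/3}$. If $Q$ is the denominator of a continued-fraction convergent of $\theta/\pi$, then $|\sin h\theta|\gtrsim1/Q$ for $1\le h<Q$ [10]. Hence $\Psi\gtrsim\varepsilon^{2/3}$ at $\varepsilon=Q^{-3}$. This gives the lower limit.

For $1<\mu'<\mu$, infinitely many $h$ satisfy $|\sin h\theta|\le\pi h^{1-\mu'}$. At $\varepsilon=h^{-1-\mu'}$, they give $\Psi\lesssim\varepsilon^{\mu'/(\mu'+1)}$. For $\mu'>\mu$, there is $\gamma\in(0,1)$ with $|\sin h\theta|\ge\gamma^2h^{1-\mu'}$ for all $h$. Splitting the minimum at $h=\varepsilon^{-1/(\mu'+1)}$ gives $\Psi\ge\gamma\varepsilon^{\mu'/(\mu'+1)}$. Together with $\Psi\ge\varepsilon$, these bounds give the upper limit. ∎

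## V. Examples

For the robot of Section II-A, $(m_1,m_2)=(2,2)$ and $\nu=1$. In the original units, for every dwell time,
$$R^*\asymp\min\{q_v,\ T^{1/2}q_v^{3/4}q_w^{1/4}\}.$$
The improvement over certification concerns $q_w\ll q_v$. None is claimed for the simulation in [1], where the two bounds are comparable.

The table gives further cases, with $T$ fixed and the target placed on all position coordinates.

| System | Blocks | Order of $R^*/q_v$ |
|---|---|---|
| Double integrator in space | $(2,2,2)$ | $\varepsilon^{1/6}$ |
| Four integrator chains | $(4,3,1,1)$ | $\varepsilon^{1/6}$ |
| Oscillator, $T\ge2$ | $(1,1)$ | $\varepsilon^{1/2}$ |
| Oscillator, $T=1$, almost every $\theta$ | $(1,1)$ | $\varepsilon^{2/3+o(1)}$ |
| Oscillator, $T=1$, rational $\theta/\pi$ | $(1,1)$ | $\varepsilon$ |

## VI. Conclusions

A robot of spectral radius one can surely accomplish tasks in sets far smaller than its localization error, provided the process uncertainty is small. Under Assumptions 1–4 and for $T\ge\nu$, the Jordan blocks on the unit circle determine the order of the smallest radius. For an oscillator with $T=1$, the arithmetic of the frequency determines it up to a logarithmic factor. Closing that gap, and treating short dwell times for several oscillators, remain open.

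## Appendix

### A. Proof of Lemma 1

Define
$$\zeta_{b,j}(t)=\lambda_b^{-t}\omega_b^{1-j}e_{b,j}(t),\qquad a(t)=\sum_b\zeta_{b,1}(t)f_{b,1}\in E,$$
$$Z=1+\sum_b\|\zeta_b\|+\frac{\|e_{\rm st}\|}{\omega_1}+\frac{\|\delta\|}{\bar\varepsilon^{\,2}},\qquad Y=1+\omega_1Z.$$
Since $\varepsilon\le\bar\varepsilon\le\omega_1$,
$$e=A^ta+O(\omega_1Z),\quad \iota=-CA^ta+O(Y),\quad BK\delta_s+w=O(\bar\varepsilon Y).\tag{7}$$
By (2) and (5), with $e_{b,m_b+1}=0$,
$$e_{b,j}^+=\lambda_b(e_{b,j}+e_{b,j+1})+\lambda_b\binom{m_b}{j}\omega_b^jH_b\iota+O(\bar\varepsilon Y).$$
Multiply by $\lambda_b^{-t-1}\omega_b^{1-j}$ and use $\bar\varepsilon\le\omega_b^j$. The choice of $H_b$ gives
$$\zeta_b^+=\zeta_b+\omega_b\Big(S_b\zeta_b-\sum_{b':\lambda_{b'}\ne\lambda_b}\beta_{bb'}^t\zeta_{b',1}h_{bb'}+O(Y)\Big).\tag{8}$$
Here $\beta_{bb'}=\lambda_{b'}/\lambda_b\ne1$, the $h_{bb'}$ are constant vectors, and
$$(S_b\zeta)_j=\zeta_{j+1}-\binom{m_b}{j}\zeta_1.$$
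In particular,
$$\|\zeta_b^+-\zeta_b\|\lesssim\omega_bZ.\tag{9}$$

To remove the oscillating terms, make the standard averaging substitution
$$\chi_b=\zeta_b+\omega_b\sum_{b':\lambda_{b'}\ne\lambda_b}\frac{\beta_{bb'}^t}{\beta_{bb'}-1}\zeta_{b',1}h_{bb'}.$$
Equations (8)–(9) yield
$$\chi_b^+=(I+\omega_bS_b)\chi_b+O(\omega_bY).$$
The characteristic polynomial of $S_b$ is $(z+1)^{m_b}$, so $S_b+I$ is nilpotent. Choose a fixed norm $|\cdot|$ in which $|S_b+I|\le1/2$. Then $|I+\omega_bS_b|\le1-\omega_b/2$.

The gain has no stable component, so $e_{\rm st}^+=Ae_{\rm st}+O(\bar\varepsilon Y)$. Choose a norm in which $A$ contracts the stable subspace. Also, (2) and (4) give $\|\delta^+\|\lesssim\bar\varepsilon^{\,3}Z\le\bar\varepsilon^{\,2}Y$.

Let $X_k$ range over the quantities $|\chi_b|$, $|e_{\rm st}|/\omega_1$, and $\|\delta\|/\bar\varepsilon^{\,2}$, and let $X$ be their maximum. For small $\omega_*$, we have $Z\asymp1+X$ and
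$$X_k^+\le(1-\gamma_k)X_k+\gamma_kc_1(1+\omega_1X),\qquad \omega_g/2\le\gamma_k\le1,$$
with a constant $c_1$. Decrease $\omega_*$ so that $c_1\omega_*\le1/2$. Then
$$\max\{X^+-2c_1,0\}\le(1-\omega_g/4)\max\{X-2c_1,0\}.$$
Since $X(0)\lesssim q_x\omega_g^{-n}$, we have $Z\lesssim q_x\omega_g^{-n}$ at all times, and $Z\lesssim1$ after $O(\omega_g^{-1}\log(q_x/\omega_g))$ steps.

Finally, $\|G\iota\|\lesssim\omega_1Z$ and $F$ is Schur stable. After another $O(\log(q_x/\omega_g))$ steps, (2) gives $\|\bar x-r\|\lesssim\omega_1$. The lemma follows from $x-r=(\bar x-r)-e$, (7), and (9). ∎

### B. Proofs of Theorems 1 and 2

**1) Stable robots.** For any $A$,
$$R^*\ge\|D\|\varepsilon.\tag{10}$$
Indeed, take a unit vector $f$ with $\|Df\|=\|D\|$. Set $x(0)=\varepsilon f$, and choose the sign of each $w(t)=\pm\varepsilon f$ so that $\|Dx(t+1)\|\ge\|D\|\varepsilon$.

If $\rho(A)<1$, taking $G=0$ and $r=u_r=0$ gives $u=0$. Then $\|x(t)\|\lesssim\varepsilon$ eventually.

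**2) Upper bounds for $\rho(A)=1$.** Let $1/\omega_*\le M\le1/\Phi$. Then $T\varepsilon^{1/m_b}\le M^{-k(b)}$, so the rates in Algorithm 1 satisfy the hypotheses of Lemma 1.

Since $k(b)\ge b$, we have $\omega_b(n+T)M^{b-1}\lesssim1/M$. Lemma 2 applies to the sequence $a(t_j)$ with $\eta\lesssim1/M$. It gives $j$ with $\|a(t_j)-\Gamma p(j)\|\lesssim1/M$.

Between $t_j$ and $t_{j+1}$, the vector $a$ moves by $O(1/M)$. At the $T$ instants $t_j+n\le t<t_{j+1}$, therefore,
$$x(t)=A^t(\Gamma p(j)-a(t))+O(\omega_1)=O(1/M).$$
So the algorithm achieves radius $c_2/M$ for a constant $c_2$, which we take to be at least $1/\omega_*$. It ends by time $O(TM^g\log(TMq_x))$.

Put $c_*=2c_2$. For $c_*\Phi\le R\le1$, the choice $M=\lceil c_2/R\rceil$ is in the permitted range. This proves the upper bound of Theorem 2, and $R^*\le c_*\Phi$ when $c_*\Phi\le1$. If $c_*\Phi>1$, use (3).

**3) Lower bound on the running time.** Call the multiples of $T-\nu+1$ *test times*. Their spacing is at least $T/\nu$. A test time $t$ *passes* if $\|Dx(t+i)\|\le R$ for $0\le i<\nu$. Every dwell interval contains a passing test time.

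Let $z(t)=A^t\xi$, with $\xi$ uniform in a ball of $E$ of small constant radius about zero. This sequence is hidden. By Lemma 4, the values of $\xi$ for which a given test passes on $x^\circ+z$ form a set of diameter $O(R)$. That test thus passes with probability $O(R^g)$.

A running time $H\ge T$ includes $O(H/T)$ test times, and one must always pass. Hence $H\gtrsim TR^{-g}$.

**4) Lower bound on the radius for $\rho(A)=1$.** Fix $k$ and put
$$m=m_k,\qquad \tau=2n\lceil\varepsilon^{-1/m}\rceil,\qquad E'=E\cap\operatorname{span}\{f_{b,1}:m_b\ge m\}.$$
Then $\dim E'\ge k$. Fix a smooth function $\phi$ equal to $1$ on $[0,2]$ and to $0$ outside $(-1,3)$. Set $\phi_l(t)=\phi(t/\tau-l)$, and let $\Delta$ be the forward difference in $t$.

For $l\ge0$, take independent vectors $\xi_l=\sum_b\xi_{l,b}f_{b,1}$, uniform in the ball of radius $c_3$ about zero in $E'$. Define the real sequences
$$z_l(t)=\sum_{b:m_b\ge m}\xi_{l,b}\lambda_b^t\sum_{j=1}^m\Delta^{j-1}\phi_l(t)f_{b,j},\qquad z=\sum_{l\ge0}z_l.$$
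The chain relations give
$$z_l(t+1)-Az_l(t)=\sum_{b:m_b\ge m}\xi_{l,b}\lambda_b^{t+1}\Delta^m\phi_l(t)f_{b,m}=O(c_3\tau^{-m}).$$
At most five values of $l$ contribute at any time. So $z$ is always hidden if $c_3$ is a small constant.

Consider a test time $t\in[l\tau,(l+1)\tau)$. For $0\le i<\nu$, the bound $\tau\ge2n$ ensures that
$$z_l(t+i)=A^{t+i}\xi_l,\qquad z_{l'}(t+i)=0\quad\text{if }|l'-l|>2.$$
Condition on all the vectors except $\xi_l$. By Lemma 4, the passing values of $\xi_l$ have diameter $O(R)$. For $R\le1$, the test therefore passes with probability $O(R^k)$.

Let $\mathcal B_l$ be the event that some test in $[l\tau,(l+1)\tau)$ passes. Its probability is $O((1+\tau/T)R^k)$. This is at most $1/32$ when $R$ is a small constant times $\min\{1,T\varepsilon^{1/m}\}^{1/k}$. Moreover, $\mathcal B_l$ is independent of the family $\{\mathcal B_{l'}:|l'-l|>4\}$.

The Lovász local lemma [11] states that finitely many events of probability at most $1/(4d)$, each mutually independent of all but at most $d$ of the others, can all be avoided with positive probability. With $d=8$, it gives a hidden sequence with no dwell interval on any prescribed finite horizon. Lemma 3 and maximization over $k$ give $R^*\gtrsim\Phi$.

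**5) Unstable robots.** The upper bound is (3). For the lower bound, take an eigenvalue $\lambda$ with $|\lambda|>1$. Let $U$ be spanned by the real and imaginary parts of an eigenvector, chosen real if $\lambda$ is real. Give $U$ a Euclidean norm $|\cdot|$ in which $A/|\lambda|$ is an isometry. By detectability, some row of $D$ is nonzero on $U$.

Let $h$ be a large constant integer with $|\lambda|^h\ge2$. Choose $\varrho>0$ so that $|\xi|\le|\lambda|^h\varrho$ implies $\|\xi\|\le c_0$. Set $w=0$.

We construct, at each time $lh$, a set $x_l+\{\xi\in U:|\xi|\le\varrho\}$. All its points are reached by admissible trajectories that share their past measurements and have not yet entered the target. Start with $x_0=0$.

For the next $h$ steps, supply the noise-free measurements of the trajectory from $x_l$. This is admissible for every point of the set, since $v$ can absorb the offset $A^i\xi$. At each step, the values of $\xi$ that put the robot in the target lie in a strip of width $O(R)$, or an interval if $\dim U=1$.

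Widen each strip by $\varrho|\lambda|^{-h}$ on both sides. Together they cover a fraction
$$O\big(h(|\lambda|^{-h}+R/\varrho)\big)$$
of the ball of radius $\varrho/2$, with an implied constant independent of $h$ and $\varrho$. This fraction is below one if $h$ is large and $R$ is then a small constant. Hence a closed ball of radius $\varrho|\lambda|^{-h}$ within the current set avoids all the original strips. After $h$ steps it has radius $\varrho$, which continues the construction.

The corresponding sets of initial states are nonempty, compact, and nested. A point in their intersection never enters the target. Thus $R^*\gtrsim1$. ∎

### C. Proof of Theorem 3

Identify $\mathbb R^2$ with $\mathbb C$. Then $A$ is multiplication by $\lambda=e^{\mathrm i\theta}$, and $Dx=\operatorname{Re}x$.

**1) Upper bound.** If $\varepsilon>\omega_*$ or $\Psi>1$, use (3). Otherwise apply Lemma 1 with both rates equal to $\varepsilon$, enlarging $\Gamma$ so that $|a(t)|\le\Gamma$.

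The pair $(A,B)$ is controllable. We may therefore prescribe $r$ at the times $t=t_0+2,t_0+4,\dots$, which we call *trials*. At a trial,
$$Dx(t)=Dr(t)-\operatorname{Re}(\lambda^ta(t))+O(\varepsilon).\tag{11}$$

Let $h$ attain the minimum in $\Psi$, and put $d=|\sin h\theta|$. Define
$$\varrho=\min\{1,\Psi/d\},\qquad J=\lceil\varrho/\Psi\rceil+1,\qquad M=\lceil1/\varrho\rceil+1,$$
with $\varrho=1$ if $d=0$. Note that $\Psi\le\varrho\le1$.

Group the trials into rounds of $hJ$. Split each round into $h$ progressions of $J$ trials, with time spacing $2h$. During a round, $a$ moves by $O(\beta)$, where $\beta=h\varepsilon\varrho/\Psi$. The inequalities $h\varepsilon\le\Psi$ and $\varepsilon d\le\Psi^2$ give
$$\beta\le\min\{\varrho,h\varrho^2\}.$$

Assign the $M^2$ planar points $\xi_k=\Gamma p(k)$ in order to the progressions, $h$ per round. Let $a^{(k)}$ be the value of $a$ at the start of the round containing progression $k$. For $|k-k'|\le M$,
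$$|a^{(k)}-a^{(k')}|\lesssim\beta(1+M/h)\lesssim\varrho.$$
By Lemma 2, some $k$ has $|a^{(k)}-\xi_k|\lesssim\varrho$. Throughout that round, $|a(t)-\xi_k|\le\Gamma'\varrho$ for a constant $\Gamma'$.

At trial $i=0,\dots,J-1$ of each progression $k$, prescribe
$$Dr(t)=\operatorname{Re}(\lambda^t\xi_k)+\Gamma'\varrho\Big(-1+\frac{2i}{J-1}\Big).$$
On the progression just found, $\operatorname{Re}(\lambda^t(a(t)-\xi_k))$ lies in $[-\Gamma'\varrho,\Gamma'\varrho]$. Since $|\lambda^{2h}-1|=2d$, its increments are $O(d\varrho+h\varepsilon)=O(\Psi)$. Lemma 2 in dimension one, together with (11), gives a trial with $|Dx|\lesssim\Psi+\varrho/J\lesssim\Psi$.

**2) Lower bound.** The argument combines Córdoba's count of pairwise overlaps of strips [12] with grid isoperimetry, as used in [6].

Put $\Lambda=\log(2\Psi/\varepsilon)$ and $R=\gamma\Psi/\sqrt\Lambda$, where $\gamma$ is a small constant. By (10), we may assume $R\ge\varepsilon$. We may also assume $R\le\min\{c_0/4,\Psi/24\}$.

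Given a controller, define the lines
$$\ell_t=\{a\in\mathbb C:\operatorname{Re}(x^\circ(t)+\lambda^ta)=0\}.$$
It suffices to construct $a(t)$ with
$$|a(t)|\le c_0,\qquad|a(t+1)-a(t)|\le\varepsilon,\qquad\operatorname{dist}(a(t),\ell_t)\ge2R.\tag{12}$$
Then $z(t)=\lambda^ta(t)$ is hidden, and $|D(x^\circ+z)|\ge2R$ at all times.

*Few grid points are near two lines.* Let $\tau=\lceil3R/\varepsilon\rceil\le4R/\varepsilon$. For $1\le h<3\tau$, we have $h\varepsilon\le\Psi/2$. The definition of $\Psi$ then gives
$$|\sin h\theta|\ge d_0:=\Psi^2/(4\varepsilon).$$
The angles $h\theta$, $0\le h<3\tau$, are thus $d_0$-separated modulo $\pi$. Consequently,
$$\sum_{h=1}^{3\tau-1}\frac1{|\sin h\theta|}\lesssim\frac{\log(3\tau)}{d_0}\le\frac{\Lambda}{d_0}.$$

The set $R\mathbb Z^2\cap[0,c_0/4]^2$ is an $S\times S$ grid with $S\ge\max\{2,c_0/(4R)\}$. Call a grid point *$l$-bad* if it is within $7R$ of at least two of the lines $\ell_t$ with $l\tau\le t<(l+3)\tau$.

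Consider two of these lines whose indices differ by $h$. The squares of side $R$ centered at grid points within $7R$ of both lie in a parallelogram of area $(16R)^2/|\sin h\theta|$. There are thus at most $256/|\sin h\theta|$ such points. Summing over pairs, the number of $l$-bad points is
$$O(\tau\Lambda/d_0)=O(R\Lambda/\Psi^2)=O(\gamma^2/R).$$
For small $\gamma$, this is at most $S/4$.

*A walk avoids the bad points.* Any set $V$ of $\lfloor S^2/2\rfloor$ grid points has at least $S/4$ neighbors outside $V$. To see this, note that a row or column meeting both $V$ and its complement contains such a neighbor. If no row is full, at least $|V|/S\ge S/4$ rows meet both. If no row is empty, at least $S/2$ do. If there is both a full row and an empty row, every column meets both.

Consider walks $b_0,b_1,\dots$ that stay put or move to a neighbor, with $b_l$ never $l$-bad. By induction, there are at least $\lfloor S^2/2\rfloor$ possible endpoints at each step. Since the grid is finite, König's lemma gives an infinite such walk. Interpolate it linearly with $b(l\tau)=b_l$.

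*The remaining lines can be avoided one at a time.* Call $t$ *close* if $\operatorname{dist}(b(t),\ell_t)\le4R$. Any two close times differ by at least $2\tau$. Otherwise both would lie in some interval $[l\tau,(l+3)\tau)$. On that interval $|b(t)-b_l|\le3R$, so $b_l$ would be $l$-bad.

Define
$$a(t)=b(t)+\sum_{t'\text{ close}}\pm\,2R\lambda^{-t'}\max\{0,1-|t-t'|/\tau\},$$
choosing each sign to move $b(t')$ away from $\ell_{t'}$. The summands have supports with disjoint interiors. Hence $|a-b|\le2R$, which gives $|a|\le c_0$. Also $|a(t+1)-a(t)|\le3R/\tau\le\varepsilon$.

At a close time, the distance from $a(t)$ to $\ell_t$ is at least $2R$ by the choice of sign. At any other time, it exceeds $4R-2R$. This proves (12). ∎
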